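# A Short Proof of the Hamming Loss Gap for Boolean Rule Sets via Unit Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

This note concerns Hamming loss, a proxy for 0-1 loss used to learn Boolean rule sets by integer programming. Lawless, Dash, Günlük, and Wei proved that minimizing the proxy approximates the minimum 0-1 loss within no constant factor. We prove their theorem with one inequality, applied to a data set consisting of the unit vectors and two copies of the all-ones vector. The pattern of overlaps comes from the earlier proofs, but no family of rules has to be designed to produce it: any candidate set containing the single-feature rules will do. We also show that every counterexample contains an identity matrix bordered by a row of ones, and that ours has the fewest possible data points among those that do not rely on tie-breaking.

## 1. Introduction

When a classifier supports decisions about people, its users need to be able to read it. Rule sets meet this need, since they predict the positive label exactly when one of a few conjunctions holds. Integer programming can select these conjunctions, and the program becomes much smaller if a false positive is charged once for every selected rule it satisfies. The resulting objective is called Hamming loss. It is then natural to ask how much accuracy this change of objective can cost.

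### 1.1 Contributions

Lawless et al. (2023, Section 2.2) showed that the cost is unbounded. We give a simpler proof of this result, which is the main theorem of their paper. Our contributions are as follows:

- We prove the theorem in one paragraph (Appendix A), using only the definitions. The conclusion holds however ties between optimal rule sets are broken.
- The same paragraph covers the candidate set of all $2^d-1$ conjunctions of the $d$ features, with or without a limit on their length.
- We obtain the companion theorem on equalized odds from the same vectors.
- We prove two limits on how far the example can be reduced. These play no part in the proof of the theorem.

### 1.2 Related Work

We build on work on Hamming loss and on two earlier proofs of the theorem.

**Hamming loss:** Su et al. (2016) used this objective for two-level Boolean rules, and Dash et al. (2018) combined it with column generation. Kovács et al. (2021, inequality (31) and Proposition 4) studied its analogue for rank-$k$ Boolean matrix factorization. They showed that its value is within a factor $k$ of the true error, and that $k$ rectangles overlapping in one entry attain this factor.

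**Earlier proofs:** We know of two proofs. Both arrange that each rule covers one positive point of its own and the same two negative points. This idea is due to Günlük and Lawless (2021, Theorem 3.1), and we use it too. They sample positive points from a circular arc, place two negative points at the origin, and take lines through the origin as rules. Their features are therefore real-valued. Lawless et al. (2023, Appendix B) give a binary version for even $d\ge 6$. The positive points and the rules are both indexed by the subsets of size $d/2$ of the first $d-2$ features, and two further features distinguish the negative points.

**Comparison:** Our data set can be viewed as the second construction with subsets of size one, or as the incidence matrix of the first. Starting from this matrix removes the step that takes up most of either proof, namely building points and rules that realize the pattern. The sampling, geometry, and binarization needed for the first proof disappear. So do the family of incomparable subsets and the binomial count in the second. We also do not identify the optimal rule set for 0-1 loss. Both earlier proofs are already short, so the saving is modest in absolute terms. To defeat a factor $\Psi$ we use $O(\Psi)$ features where Lawless et al. use $O(\log \Psi)$, but the theorem places no restriction on the dimension.

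### 1.3 Outline of the Paper

Section 2 defines the two losses and states the theorem. Section 3 treats equalized odds, and Section 4 discusses the smallest counterexamples. The proofs are in the appendices.

## 2. Classification Framework: Boolean Rule Sets

A data set is a list $\mathcal D=[(\mathbf X_i,y_i)]_1^n$ with $\mathbf X_i\in\{0,1\}^d$ and $y_i\in\{-1,1\}$. Let $\mathcal P$ and $\mathcal N$ index its positive and negative points. A *rule* is a nonempty set of features. It *covers* point $i$ if $X_{ij}=1$ for each feature $j$ in the rule.

Given a set $\mathcal K$ of candidate rules, let $\mathcal K_i$ consist of those that cover point $i$. A *rule set* $K\subseteq\mathcal K$ predicts the label $1$ at point $i$ exactly when $\mathcal K_i\cap K\neq\emptyset$. We write $\mathbf e_1,\dots,\mathbf e_d$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $\mathbf 0$ for the zero vector.

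### 2.1 0-1 loss

The first loss counts misclassified points.

**Definition 1 (0-1 loss).**
$$
L_{01}(K)=\big|\{i\in\mathcal P:\mathcal K_i\cap K=\emptyset\}\big|+\big|\{i\in\mathcal N:\mathcal K_i\cap K\ne\emptyset\}\big|.
$$

### 2.2 Hamming loss

The second loss counts false positives with multiplicity.

**Definition 2 (Hamming loss).**
$$
L_{h}(K)=\big|\{i\in\mathcal P:\mathcal K_i\cap K=\emptyset\}\big|+\sum_{i\in\mathcal N}|\mathcal K_i\cap K|.
$$

Let $K^*_{01}$ and $K^*_h$ denote arbitrary minimizers of $L_{01}$ and $L_h$ over all $K\subseteq\mathcal K$.

**Theorem 3 (Unbounded gap).** *Minimizing Hamming loss gives no constant-factor guarantee for 0-1 loss. Formally, for every $\Psi\in[1,\infty)$ there are a data set $\mathcal D$ and a candidate set $\mathcal K$ such that*
$$
L_{01}(K^*_h)>\Psi\,L_{01}(K^*_{01})
$$
*for every choice of the two minimizers. Moreover, $\mathcal K$ may be any set of rules that includes all the single-feature rules.*

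The proof is in Appendix A. Without its last sentence, this is the theorem of Lawless et al. (2023).

The last sentence fails for their data set, in which each positive point has more than half of the first $d-2$ features. If a rule set misses at least four positive points there, then by averaging some single feature covers at least three of them, at a Hamming cost of two. Once single-feature rules are allowed, a Hamming minimizer therefore makes at most five errors, whatever the value of $d$.

**Conventions on the data:** Appending features that no candidate rule uses changes neither loss. The first assertion of Theorem 3 thus also holds if the data points must be distinct (append an indicator of one of the two negative points in our example). Likewise, it holds if every feature must come with its negation (append the negations).

If negations are present *and* all conjunctions are candidates, then no data set has a gap. Indeed, $K^*_{01}$ can then be rewritten with one rule for each distinct vector it covers, so that no two rules overlap. This gives $L_{01}(K_h^*)\le L_h(K_h^*)\le L_{01}(K^*_{01})$.

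## 3. Fairness

Suppose now that the points are divided into two groups, with positive and negative classes $\mathcal P_g$ and $\mathcal N_g$ for $g\in\{1,2\}$. Following Lawless et al. (2023, Section 3.2), a rule set $K$ satisfies *Hamming Equalized Odds* with parameter $\epsilon$ if the groups differ by at most $\epsilon$ both in false negative rate and in the average
$$
\frac1{|\mathcal N_g|}\sum_{i\in\mathcal N_g}|\mathcal K_i\cap K|. \tag{1}
$$
Let $\Delta(K)$ be the absolute difference between the two false positive rates. The next theorem is also due to Lawless et al. Appendix B follows their argument, with unit vectors in place of vectors of weight $d/2$.

**Theorem 4 (Unbounded fairness gap).** *Hamming Equalized Odds does not control the false positive rates. Formally, for every $d\ge2$ there are a data set and a rule set $K$ that satisfies the condition with $\epsilon=0$ and has $\Delta(K)=1-1/d$. Hence no bound $\Delta(K)\le\Psi\epsilon$ holds with a global constant $\Psi$.*

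## 4. Smallest Counterexamples

The *incidence matrix* of an instance has a row for each point and a column for each candidate rule, with a one where the rule covers the point. With single-feature rules, the incidence matrix of our example is the data matrix itself: an identity matrix followed by two rows of ones. Apart from the second row of ones, this pattern cannot be avoided (see Appendix C for the proof).

**Proposition 5 (Forced submatrix).** *Suppose that $\Psi\ge1$ and that some Hamming minimizer satisfies $L_{01}(K_h^*)>\Psi L_{01}(K^*_{01})$. Then, for some $r>\Psi$, there are $r$ candidate rules and $r$ positive points whose incidence matrix is the identity, and a negative point covered by all $r$ rules.*

For an integer $\Psi$, taking $d=2\Psi+1$ in our example gives $2\Psi+3$ points. Fewer points do not suffice unless one exploits ties (see Appendix D for the proof).

**Proposition 6 (Lower bound for $n$).** *Suppose that $\Psi$ is a positive integer and that every Hamming minimizer satisfies $L_{01}(K_h^*)>\Psi L_{01}(K^*_{01})$. Then $n\ge2\Psi+3$.*

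## 5. Conclusion

The gap between Hamming loss and 0-1 loss already appears when the classifier is a single OR of features. In that setting it can be read directly from the data matrix, and it persists when longer conjunctions of these features are allowed. An identity matrix and two rows of ones are enough to prove it.

## Appendix A. Proof of Theorem 3

**Proof.** Choose an integer $d>2\Psi$. Let the positive points be $\mathbf e_1,\dots,\mathbf e_d$, let the negative points be two copies of $\mathbf 1$, and let $\mathcal K$ include the $d$ single-feature rules. Every rule covers at most one positive point and both negative points, so
$$
L_h(K)\ \ge\ (d-|K|)+2|K|\ =\ d+|K|.
$$
Since $L_h(\emptyset)=d$, the empty rule set is the only Hamming minimizer, and it misclassifies $d$ points. The single-feature rules together misclassify only the two negative points. Hence
$$
L_{01}(K_h^*)=d>2\Psi\ge\Psi\,L_{01}(K^*_{01}).\qquad\blacksquare
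$$

## Appendix B. Proof of Theorem 4

**Proof.** Let the negative points of group 1 be $\mathbf e_1,\dots,\mathbf e_d$, and let those of group 2 be $\mathbf 1$ and $d-1$ copies of $\mathbf 0$. Give each group one positive point, equal to $\mathbf 1$. Let $K=\mathcal K$ consist of the single-feature rules. In both groups the false negative rate is $0$ and the average (1) is $1$. The false positive rates are $1$ and $1/d$. $\blacksquare$

## Appendix C. Proof of Proposition 5

**Proof.** Let $A$ be a minimizer of $L_{01}$ with as few rules as possible. Each rule of $A$ covers a *private* positive point, meaning one that no other rule of $A$ covers. Otherwise, deleting that rule would create no new error.

Suppose that every negative point is covered by at most $\Psi$ rules of $A$. Comparing the two losses term by term, as in Kovács et al. (2021), gives
$$
L_{01}(K_h^*)\le L_h(K_h^*)\le L_h(A)\le\Psi L_{01}(A),
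$$
contrary to the hypothesis. So some negative point is covered by $r>\Psi$ rules of $A$. This point, these rules, and one private point for each rule form the required submatrix. $\blacksquare$

## Appendix D. Proof of Proposition 6

**Proof.** Take $A$ as in Appendix C and put $z=L_{01}(A)$. Let $B$ be a Hamming minimizer with as many rules as possible. As $z\le\Psi z$, the hypothesis implies that $A$ is not a Hamming minimizer. Therefore
$$
L_h(A)>L_h(B)\ge L_{01}(B)\ge\Psi z+1. \tag{2}
$$
In particular $L_h(A)>L_{01}(A)$, so $A$ has a false positive.

If $A$ has at least two false positives, then $|\mathcal N|\ge2$ and $z\ge2$. By (2), $|\mathcal P|=L_h(\emptyset)\ge L_h(B)\ge2\Psi+1$, and so $n\ge2\Psi+3$.

Otherwise $A$ has exactly one false positive and $z-1$ false negatives. Counting its false negatives and private points, and using (2), we get
$$
|\mathcal P|\ge(z-1)+|A|\ge L_h(A)\ge\Psi+2.
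$$
Each rule of $A$ covers at most one negative point. If such a rule covered a positive point missed by $B$, adding it to $B$ would not increase the Hamming loss, contradicting the choice of $B$. Thus $B$ has at most $z-1$ false negatives, and (2) gives
$$
|\mathcal N|\ge L_{01}(B)-(z-1)\ge(\Psi-1)z+2\ge\Psi+1.
$$
Adding the two bounds yields $n\ge2\Psi+3$. $\blacksquare$
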